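# A SHORT PROOF OF THE MEMORIZATION SCALING LAWS FOR KOLMOGOROV–ARNOLD NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A corrupted label changes the predictions of a Kolmogorov–Arnold Network (KAN) by an amount that depends on the grid size $G$ and the spline degree $p$. For localized two-layer networks, Anonymous (2026) gives the fitting rate $\Theta(Gp^{-2}+p^{-1/2})$, the footprint $\Theta(\sqrt p/G)$, and hence the law $M_c=\Theta(\alpha_c^2\sqrt p/G)$. That derivation averages over grid positions and invokes three Gaussian asymptotics for B-splines. We replace these steps by one chain of elementary inequalities whose two ends have the same order. The resulting proof applies to the finite-width tangent kernel itself, at every grid position, for arbitrary first-layer coefficients, and at all training times simultaneously.

## 1 INTRODUCTION

The damage done by a wrong label depends on how much of it a model fits and on how far the fitted error spreads. Anonymous (2026), called *the source* below, measures these effects in KANs (Liu et al., 2025) by a corruption fit $\alpha_c(t)$ and a population footprint $V_c(t)$. Its main result, consisting of its Theorems 3 and 4 and Corollary 5, determines how both scale with $(p,G)$.

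Three spline quantities produce the exponents: the diagonal of the spline kernel, the sum of squared basis derivatives, and the integral of the squared kernel. The source treats them separately. Each is averaged over grid positions and then estimated by its own Gaussian asymptotic, which is stated without proof.

We observe that the three quantities bound one another. One lower bound and one upper bound therefore determine the order of all three.

**Our contributions.**

- **One chain for all spline estimates.** Lemma 4 is proved from the definition of a B-spline. It needs no grid averaging, autocorrelation identity, or local limit theorem.
- **One comparison for both laws.** The short Lemma 6 controls the fit and the footprint at every time. The source's footprint proof treats only $t=\infty$.
- **A justified normalization.** The source cancels the hidden-layer slope factor without estimating it off the diagonal. Lemma 5 supplies this step.

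## 2 RELATED WORK

**The source contains the only earlier derivation known to us.** The model, the scaling laws, the factorization $M_c=\alpha_c^2V_c$, and the layerwise splitting of the kernel are taken from it. Wang et al. (2025) bound the conditioning of a single KAN layer with a constant that depends on the degree. Gao & Tan (2024) study the convergence of gradient descent for wide two-layer KANs. Here the width is fixed and the dependence on the degree must be explicit.

**Gaussian limits describe large-degree splines in more detail than the scaling laws require.** Unser et al. (1992) prove convergence of rescaled B-splines to a Gaussian, and Brinks (2008) extends this to derivatives. Such results yield leading constants. The scaling laws assert only orders of magnitude, so we neither use these results nor recover the constants.

**The individual tools are classical.** Integer translates of a B-spline give the law of a rounded sum of uniform variables; see Janson (2013) for this fact and its history. Splitting off the first binary digit of each summand is the two-scale relation (Chui, 1992). One link of our chain is the one-dimensional discrete form of the inequality of Nash (1958). We prove the forms we need. The simplification comes from combining them.

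## 3 PRELIMINARIES AND MEMORIZATION SETUP

**B-spline KANs.** Let $B_p$ be the density of a sum of $p+1$ independent uniform variables on $[0,1)$. Thus $B_0=\mathbf 1_{[0,1)}$ and $B_{p+1}(u)=\int_{u-1}^uB_p$. Derivatives at knots are taken from the right. The network has $d$ inputs and $m$ hidden units:
$$
h_j(x)=\sum_{i,b}w^{(1)}_{jib}B_p(Gx_i-b),\qquad f(x)=\sum_{j,b}w^{(2)}_{jb}B_p(Gh_j(x)-b).
$$
As in the source, input and hidden coordinates stay in the interior spline region, so sums over $b$ may be taken over $\mathbb Z$. Put
$$
k_p(u,v)=\sum_bB_p(u-b)B_p(v-b),\qquad \gamma_p(u)=\sum_bB_p'(u-b)^2 .
$$
The kernel $k_p$ is nonnegative and vanishes when $|u-v|\ge p+1$.

**Tangent kernel.** Let $D_j(x)=G\sum_bw^{(2)}_{jb}B_p'(Gh_j(x)-b)$. By the chain rule,
$$
\partial f/\partial w^{(1)}_{jib}=D_j(x)B_p(Gx_i-b),\qquad \partial f/\partial w^{(2)}_{jb}=B_p(Gh_j(x)-b).
$$
The neural tangent kernel (Jacot et al., 2018) is therefore $K=K^{(1)}+K^{(2)}$, where $K^{(1)}=SQ$ and
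$$
S(x,x')=\sum_ik_p(Gx_i,Gx_i'),\qquad Q(x,x')=\sum_jD_j(x)D_j(x'),
$$
$$
K^{(2)}(x,x')=\sum_jk_p\big(Gh_j(x),Gh_j(x')\big).
$$
Let $\mathbf K$ be the Gram matrix on the training inputs $X=(x^{(1)},\dots,x^{(N)})$. Write $K_n=K(\cdot,x^{(n)})$, and likewise for the other kernels. We use $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm and $|\cdot|$ for the Euclidean norm.

**Memorization.** Under MSE gradient flow with frozen kernel, a unit corruption of label $c$ changes the prediction by
$$
\Delta_c(x,t)=K(x,X)\,g(\mathbf K)\,e_c,\qquad g(\mu)=\int_0^{t/N}e^{-\mu\tau}d\tau=\frac{1-e^{-\mu t/N}}{\mu}. \tag{1}
$$
For an input distribution $\rho$, the fit, memorization and footprint are
$$
\alpha_c(t)=\Delta_c(x^{(c)},t),\qquad M_c(t)=\|\Delta_c(\cdot,t)\|_\rho^2,\qquad V_c(t)=M_c(t)/\alpha_c(t)^2 .
$$

**Asymptotics.** We fix $d,m,N$ and let $G\to\infty$ with $1\le p\le G$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants. Because $K$ is random, its orders of magnitude are meant in probability. Thus $Y=\Theta_P(y)$ means that for every $\delta>0$ there is a $C$ such that eventually $\mathbb P(y/C\le Y\le Cy)\ge1-\delta$. The symbols $O_P$ and $o_P$ have their usual meanings.

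The first-layer coefficients are arbitrary. All estimates are uniform in them, so they may also be drawn at random, independently of the second layer.

**Assumptions.** The source describes its regime partly in words. We make it precise as follows.

- **(I) Initialization.** We have $w^{(2)}_{jb}=\sigma\xi_{jb}/\sqrt{m(G+p)}$, where $\sigma>0$ is fixed and the $\xi_{jb}$ are independent with mean zero and variance one. Either $p\to\infty$ and the $\xi_{jb}^2$ are uniformly integrable, or $p$ is fixed and the $\xi_{jb}$ have a fixed atomless law.
- **(L) Localization.** The off-diagonal Gram entries are of lower order than the diagonal:
$$\eta:=\|\mathbf K-\operatorname{diag}\mathbf K\|_{\rm op}\big/\min_n\mathbf K_{nn}\to0\quad\text{in probability}.$$
- **(D) First-layer dominance.** With probability tending to one, each $K^{(2)}_n$ is at most half as large as $K^{(1)}_n$, both at $x^{(n)}$ and in the norm $\|\cdot\|_\rho$.
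- **(P) Population.** Each coordinate marginal of $\rho$ has density at most $\rho_+$ within $(p+1)/G$ of the training coordinates. For some $i$, the $i$th marginal has density at least $\rho_-$ within $2\sqrt{p+1}/G$ of $x_i^{(c)}$. Here $\rho_\pm$ are positive constants.

The second sentence of (I) is not written in the source. It admits every fixed law when $p\to\infty$, and Gaussian or uniform coefficients in both cases. Appendix C shows that the result is false if this sentence is dropped, or if dominance is required only on the diagonal.

## 4 HOW THE BASIS CONTROLS MEMORIZATION: THE SCALING LAWS

The next three statements are the source's Theorem 3, Theorem 4 and Corollary 5. Appendices A and B contain the entire proof.

### 4.1 Corruption Fitting: The Kernel Diagonal Sets the Rate

**Theorem 1 (Corruption fitting).** *Assume (I) and (L), and put $\lambda=\mathbf K_{cc}$. Uniformly in $t\ge0$,*
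$$
\alpha_c(t)=\big(1-e^{-\lambda t/N}\big)\big(1+o_P(1)\big).
$$
*Moreover,*
$$
\mathbb E\lambda\asymp Gp^{-2}+p^{-1/2},\qquad \lambda=\Theta_P\big(Gp^{-2}+p^{-1/2}\big).
$$
*The two terms are the orders of the first-layer and second-layer contributions. In particular, the rate has order $G$ at fixed degree.*

The error is relative, so the formula remains informative at early times. The estimate of $\mathbb E\lambda$ uses only the first sentence of (I).

### 4.2 Population Footprint: The Spline Kernel Sets the Width

**Theorem 2 (Population footprint).** *Assume (I), (L), (D) and (P). Uniformly over all $t$ with $\alpha_c(t)\ne0$,*
$$
V_c(t)=\Theta_P\big(\sqrt p/G\big).
$$

Uniformity means that neither the constants nor the exceptional event depend on $t$. The theorem covers both $1\ll p\ll G$ and fixed degree.

### 4.3 Net Scaling of Memorization

**Corollary 3 (Memorization).** *Under the assumptions of Theorem 2, and with the same uniformity,*
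$$
M_c(t)=\Theta_P\big(\alpha_c(t)^2\sqrt p/G\big).
$$

This follows by multiplying Theorem 2 by $\alpha_c(t)^2$.

## 5 CONCLUSION

The degree exponents in the memorization laws all come from one chain of inequalities at the scale $p^{-1/2}$. The grid exponents come from the chain rule, the initialization scale, and a change of variables. The Gaussian shape of large-degree splines is not needed.

## A KERNEL LEMMAS

**Lemma 4 (Spline chain).** *Let $p\ge0$, $s=\sqrt{p+1}$ and $u\in\mathbb R$. Then*
$$
\frac1{6s}\le\int_{u-2s}^{u+2s}k_p(u,v)^2dv\le\int_{\mathbb R}k_p(u,v)^2dv\le k_p(u,u)\le\gamma_{p+1}(u)^{1/3}\le\frac3s. \tag{2}
$$
*Also, $|B_{p+1}'|\le6/s^2$.*

*Proof.* Let $T$ be a sum of $p$ independent uniform variables on $[0,1)$, and put
$$
a_b=B_p(u-b)=\mathbb P(\lfloor u-T\rfloor=b).
$$
Then $\sum_ba_b=1$, $k_p(u,u)=|a|^2$ and $B_{p+1}'(u-b)=a_b-a_{b+1}$.

**Left end.** The function $k_p(u,\cdot)=\sum_ba_bB_p(\cdot-b)$ is the density of $Y=\lfloor u-T\rfloor+T'+U$, where $T'$ is a copy of $T$, $U$ is uniform, and all three are independent. We have $|Y-u|\le|T'-T|+1$, and $T'-T$ has mean zero and variance $p/6$. By Chebyshev's inequality, $|Y-u|\le2s$ with probability at least $5/6$. By Cauchy–Schwarz, the first integral in (2) is at least $(5/6)^2/(4s)\ge1/(6s)$.

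**Middle.** The weights $B_p(v-b)$ sum to one, so $k_p(u,v)^2\le\sum_ba_b^2B_p(v-b)$. Integration gives $\int k_p(u,v)^2dv\le|a|^2$. Next, $|a|^2\le\max_ba_b$. Telescoping on both sides of the maximum and applying Cauchy–Schwarz gives
$$
|a|^4\le\max_ba_b^2\le\tfrac12\sum_b|a_b-a_{b+1}|(a_b+a_{b+1})\le\gamma_{p+1}(u)^{1/2}|a|.
$$
Hence $|a|^2\le\gamma_{p+1}(u)^{1/3}$.

**Right end.** Split off the first binary digit of each summand of $T$. This gives $2T=J+\widetilde T$, where $J\sim\operatorname{Bin}(p,\frac12)$ is independent of $\widetilde T$. With $R=\lfloor2u-\widetilde T\rfloor$, the event $\lfloor u-T\rfloor=b$ becomes $J\in\{R-2b,R-2b-1\}$. Conditioning on $R$ yields
$$
a_b-a_{b+1}=\mathbb E\,\beta_{R-2b},\qquad\text{where}\quad\sum_l\beta_lz^l=2^{-p}(1+z)^{p+1}(1-z^2).
$$
At $z=e^{i\theta}$ with $|\theta|\le\pi$, this polynomial has modulus
$$
4\cos^{p+1}(\theta/2)\,|\sin\theta|\le4|\theta|e^{-s^2\theta^2/8}.
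$$
By Jensen's inequality and Parseval's identity,
$$
\gamma_{p+1}(u)\le\sum_l\beta_l^2\le\frac8\pi\int_{\mathbb R}\theta^2e^{-s^2\theta^2/4}d\theta=\frac{32}{\sqrt\pi\,s^3}\le\frac{27}{s^3}.
$$
The same majorant gives $|\beta_l|\le\frac2\pi\int_{\mathbb R}|\theta|e^{-s^2\theta^2/8}d\theta\le6/s^2$, which proves the last claim. □

**Lemma 5 (Slope factor).** *Assume (I) and put $q=Gp^{-3/2}$. Then $\mathbb EQ(x,x)\asymp q$ uniformly in $x$. For any input $x'$ and any probability measure $\nu$ on inputs, neither depending on $\xi$,*
$$
\|Q(\cdot,x')\|_\nu=\Theta_P(q).
$$

*Proof.* **Upper bound.** Lemma 4 at degree $p-1$ gives $\gamma_p\asymp p^{-3/2}$. Hence
$$
\mathbb ED_j(x)^2=\frac{\sigma^2G^2}{m(G+p)}\,\gamma_p(Gh_j(x))\asymp q. \tag{3}
$$
Summing over $j$ proves the first claim. Since $Q(x,x')^2\le Q(x,x)Q(x',x')$, the norm in question is at most $\frac12Q(x',x')+\frac12\int Q(x,x)\,d\nu(x)$. This has expectation $O(q)$.

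**Pointwise lower bound.** We claim that for every $\delta>0$ there is an $\varepsilon>0$ such that eventually, for all $x,x'$ and all first layers,
$$
\mathbb P\big(|Q(x,x')|\le\varepsilon q\big)\le\delta. \tag{4}
$$
Otherwise, for some $\delta$, there is a sequence of violations with $G\to\infty$ and $\varepsilon\to0$. Along a subsequence, the $m$ independent pairs $q^{-1/2}(D_j(x),D_j(x'))$ converge in law, as follows.

- If $p$ is fixed, each pair involves at most $2p+2$ of the $\xi_{jb}$. Relabel these and make the bounded coefficient vectors converge.
- If $p\to\infty$, make the covariance matrices converge. Each $\xi_{jb}$ has coefficient $O(p^{-1/4})$, because $|B_p'|\le6/p$. The central limit theorem¹ gives Gaussian limits.

In both cases, by (3), each limit pair consists of two nonzero linear forms in independent atomless variables, with separate variables for each $j$. Thus $Q(x,x')/q$ converges in law to a nonzero polynomial in independent atomless variables. Such a polynomial is almost surely nonzero, by induction on the number of variables. But the violations force the limit to have mass at least $\delta$ at zero. This proves (4).

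**Integration.** If $\|Q(\cdot,x')\|_\nu\le\varepsilon q/2$, then the set $\{x:|Q(x,x')|\le\varepsilon q\}$ has $\nu$-measure at least $3/4$. Its expected measure is at most $\delta$ by (4). This event therefore has probability at most $4\delta/3$. □

¹ We use the following case of Lindeberg's theorem with the Cramér–Wold device (Billingsley, 1995, Theorems 27.2 and 29.4). Let the $\xi_b$ be independent, with mean zero, variance one and uniformly integrable squares. If deterministic vectors satisfy $\max_b|v_b|\to0$ and $\sum_bv_bv_b^\top\to\Sigma$, then $\sum_b\xi_bv_b$ converges in law to $\mathcal N(0,\Sigma)$. For Gaussian coefficients this theorem is unnecessary.

**Lemma 6 (Localized response).** *If $\eta\le1/2$ and $t>0$, then*
$$
\Delta_c(\cdot,t)=g(\lambda)\Big(K_c+\sum_nr_nK_n\Big),\qquad \alpha_c(t)=\lambda g(\lambda)(1+\zeta), \tag{5}
$$
*where $\lambda=\mathbf K_{cc}$, $|r|\le2\eta$ and $|\zeta|\le3\eta$.*

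*Proof.* By (1), $g(\mu)$ decreases and $\mu g(\mu)$ increases. So $g(\mu)/g(\lambda)$ lies between $1$ and $\lambda/\mu$, and
$$
\big|g(\mu)/g(\lambda)-1\big|\le|\mu-\lambda|/\mu\qquad(\mu>0).
$$
Put $r=g(\mathbf K)e_c/g(\lambda)-e_c$. All eigenvalues of $\mathbf K$ are at least $\frac12\min_n\mathbf K_{nn}$. Applying the scalar inequality in an orthonormal eigenbasis gives
$$
|r|\le\big|\mathbf K^{-1}(\mathbf K-\lambda I)e_c\big|=\big|\mathbf K^{-1}(\mathbf K-\operatorname{diag}\mathbf K)e_c\big|\le2\eta .
$$
The first identity in (5) is now (1). Evaluating it at $x^{(c)}$ gives the second with $\zeta=r^\top\mathbf Ke_c/\lambda$. Finally, $|\mathbf Ke_c|\le(1+\eta)\lambda\le\frac32\lambda$. □

## B PROOFS FOR THEOREMS 1 AND 2

### B.1 Proof of Theorem 1

The formula for $\alpha_c$ follows from (5) and (L), and is trivial at $t=0$. By (2), both $S(x,x)$ and $K^{(2)}(x,x)$ have order $p^{-1/2}$. By Lemma 5, with $\nu$ the point mass at $x'=x^{(c)}$, the value $Q(x^{(c)},x^{(c)})$ has order $q$ in mean and in probability. The two layers therefore contribute to $\lambda$ terms of order $qp^{-1/2}=Gp^{-2}$ and $p^{-1/2}$. □

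### B.2 Proof of Theorem 2

**Input factor.** Substitute $v=Gx_i$ and use (P) and (2). Each of the $d$ summands of $S_n$ has squared $L^2(\rho)$ norm at most $3\rho_+/(Gs)$. One summand of $S_c$ has squared norm at least $\rho_-/(6Gs)$. The summands are nonnegative, so with $A=p^{-1/4}G^{-1/2}$,
$$
\|S_n\|_\rho=O(A)\quad\text{for all }n,\qquad\|S_c\|_\rho\asymp A .
$$

**Slope factor.** If $\|S_n\|_\rho=0$, then $\|K^{(1)}_n\|_\rho=0$. Otherwise $d\nu=S_n^2\,d\rho/\|S_n\|_\rho^2$ is a probability measure that does not depend on $\xi$, and $\|K_n^{(1)}\|_\rho=\|S_n\|_\rho\|Q_n\|_\nu$. Lemma 5, (D) and B.1 now give
$$
\|K_n\|_\rho=O_P(qA),\qquad\|K_c\|_\rho=\Theta_P(qA),\qquad\lambda=\Theta_P(qp^{-1/2}).
$$

**Ratio.** In (5) we have $|\zeta|\le3\eta=o_P(1)$ and
$$
\Big\|\sum_nr_nK_n\Big\|_\rho\le2\eta\sum_n\|K_n\|_\rho=o_P(qA).
$$
Neither bound depends on $t$. Hence, simultaneously for all $t>0$,
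$$
V_c(t)=\frac{\|K_c+\sum_nr_nK_n\|_\rho^2}{\lambda^2(1+\zeta)^2}=\Theta_P\!\left(\frac{q^2A^2}{q^2p^{-1}}\right)=\Theta_P\!\left(\frac{\sqrt p}{G}\right).\qquad\square
$$

## C SCOPE OF THE ASSUMPTIONS

These remarks explain the formulation in Section 3 and are not used in the proof. Take $\rho$ uniform on the unit cube and the usual extended uniform grid, whose interior region is $[0,1)$.

**The regime is attained for every first layer.** Assume (I), fix interior training inputs that differ pairwise in every coordinate, and let $G/p^{5/2}\to\infty$. Eventually $S$ vanishes between distinct training inputs. By (2) and Cauchy–Schwarz, $K^{(2)}=O(p^{-1/2})$ everywhere. Appendix B shows that $K^{(1)}_n$ has diagonal value $\Theta_P(Gp^{-2})$ and norm $\Theta_P(G^{1/2}p^{-7/4})$. Both dominate $p^{-1/2}$, so (L) and (D) hold.

**Dominance on the diagonal is not enough.** Take $N=1$, $h_j\equiv\frac12$, Gaussian coefficients and $G=p^2\to\infty$. The first layer dominates the diagonal, and $\lambda=\Theta_P(1)$. Outside a set of measure $O(1/p)$, however, $K_c=K_c^{(2)}\asymp p^{-1/2}$. Thus $V_c=\|K_c\|_\rho^2/\lambda^2$ has order at least $p^{-1}$ in probability, whereas $\sqrt p/G=p^{-3/2}$.

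**The coefficient law must not degenerate.** Suppose $p$ is fixed and the law has an atom. With probability bounded below, all second-layer coefficients active at $x^{(c)}$ are equal. Then $D_j(x^{(c)})=0$ and $\lambda=O(1)$. Without uniform integrability, let $\xi_{jb}=\pm G$ with probability $1/(2G^2)$ each, and zero otherwise. Then $K^{(1)}\equiv0$ with probability tending to one. In both cases the fitting-rate law fails when $G\gg p^{3/2}$.

**The kernel cannot be replaced by its expectation.** Take $d=2$, $N=1$, $x^{(c)}=(\frac12,\frac12)$ and $h_j(x)=(x_1+x_2)/2$, which splines represent exactly. Fix $p\ge2$ and let $G$ be even. Then
$$
\mathbb EK_c^{(1)}(x)=\frac{G^2}{G+p}F\big(G(x-x^{(c)})\big),
$$
$$
F(y)=\sigma^2\big(k_p(y_1,0)+k_p(y_2,0)\big)\sum_bB_p'\big(\tfrac{y_1+y_2}2-b\big)B_p'(-b).
$$
The function $F$ is continuous and compactly supported, with $F(0)>0$. So $\mathbb EK_c^{(1)}$ has diagonal value of order $G$ and norm of order one. It dominates $K_c^{(2)}$, which is bounded and supported on a strip of width $O(1/G)$. The expected kernel therefore has footprint of order $G^{-2}$ instead of $G^{-1}$. Letting $p$ grow slowly enough gives a failure with $1\ll p\ll G$ as well. This is why the laws are stated in probability for the tangent kernel itself.
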